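# On the Global Convergence of the Convex-Concave Procedure for Discrete Time Distribution Steering with Wasserstein Terminal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum energy steering of a discrete time stochastic linear system with a squared Wasserstein terminal cost. The initial and desired distributions need not be Gaussian, and all causal policies are allowed. The performance index is nonconvex. For compactly supported targets, we prove that it nevertheless satisfies a global Polyak–Łojasiewicz inequality whenever an explicit one-step ratio of control authority to noise is below one. For a sampled diffusion with noise in the actuated directions, this holds at all sufficiently small sampling periods, whatever the horizon, terminal weight and noise level. The first order conditions then have exactly one solution. It is the global minimizer, and the convex-concave procedure converges to it linearly from every initial policy, at a rate that is uniform in the sampling period. We show that the threshold is sharp and that the exponent in the rate has the optimal order. For Gaussian covariance steering we obtain uniqueness and a global rate under a similar condition on the data. For sub-Gaussian targets and nonlinear policies, we prove global optimality up to an error that is exponentially small in the sampling frequency.

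## I. Introduction

This paper concerns a feedback design problem in which a noisy linear system must be brought close to a desired probability distribution, with the mismatch priced by the squared Wasserstein distance. For Gaussian data and affine policies, Balci and Bakolas [2] wrote the problem as a difference of convex functions program and applied the convex-concave procedure (CCP) [3]. Balci, Halder and Bakolas [1] then showed that the program is nonconvex and can have several local minimizers. They left open when the first order conditions have a unique solution, and how fast the CCP converges. We address both questions, for non-Gaussian as well as Gaussian data.

*Literature review:* The Wasserstein terminal cost was introduced in [4]. Gaussian problems now have exact semidefinite formulations [5], [6]. These rely on the first two moments determining the law, and they do not analyze the CCP. As noted in [5], the convexity condition of [1] cannot be checked before the problem is solved.

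For non-Gaussian data, [7] optimizes within a parametrized family of mixture policies. Soft-constrained Schrödinger bridges, in which control and noise share a channel, are studied in [8], [9]. When the channels differ, [10] gives an iteration with a local stability guarantee.

In general stochastic control, gradient methods over adapted controls reach a global minimizer under convexity assumptions [11]. For feedback controls, linear convergence to a stationary point holds under smallness or dissipativity conditions [12]. Global convergence holds on a torus if the iterates are assumed to stay smooth [13]. These results treat expected costs in continuous time. The Wasserstein cost is nonlinear in the law, and its first variation is in general nonsmooth.

We borrow two ideas. Comparing an adjoint process with a decoupling field is the classical route to uniqueness for nondegenerate forward-backward equations [14], [15]. Closing a Gronwall estimate through Girsanov's theorem and Pinsker's inequality appears in work on McKean–Vlasov equations [16].

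*Main contributions:* For an arbitrary square integrable initial state and a compactly supported target, we bound the optimality gap of every causal policy by an explicit multiple of its squared first order residual (Theorem 1). No convexity is needed, and the target may be an empirical measure. Uniqueness and global linear convergence of the unmodified CCP follow (Theorem 2). The hypothesis is a bound on single steps, and both its constant and the order of the exponent in the rate are optimal (Theorem 3). Theorem 4 treats the Gaussian problem of [1], and Theorem 5 treats sub-Gaussian targets such as Gaussian mixtures.

*Outline of the paper:* Section II collects background, and Section III formulates the problem. Section IV proves that the first order conditions are sufficient. Section V gives the convergence rate and its sharpness. Section VI treats unbounded targets, and Section VII concludes.

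## II. Preliminaries

*Norms:* We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a random vector, $\|X\|^2:=\mathbb E|X|^2$. For a finite sequence of random vectors, $\|v\|^2:=\sum_k\|v_k\|^2$.

*Optimal transport:* Let $p$ be square integrable with an everywhere positive density, and let $\nu_0$ have finite second moment. By Brenier's theorem [17], there is a finite convex function $\varphi$, the *potential*, such that $Y:=\nabla\varphi(p)$ has law $\nu_0$ and $(p,Y)$ is the unique coupling maximizing $\mathbb E\langle p,Y\rangle$. All subgradients of $\varphi$ lie in the closed convex hull of the support of $\nu_0$.

Let $\varphi^*$ be the convex conjugate. The variables $\varphi(p)$ and $\varphi^*(Y)$ are integrable, because they have affine lower bounds and sum to $\langle p,Y\rangle$. If $(p',Y')$ is another such pair on the same probability space, then

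$$\mathbb E\langle p',Y\rangle\le \mathbb E\langle p',Y'\rangle\le \mathbb E\varphi(p')+\int\varphi^*\,d\nu_0, \tag{1}$$

with equalities when $p'=p$.

*Total variation:* Let $\mathrm{TV}(P,Q):=\sup_A|P(A)-Q(A)|$. If $f$ takes values in a set of diameter at most $2R$, then

$$|\mathbb E_Pf-\mathbb E_Qf|\le 2R\,\mathrm{TV}(P,Q). \tag{2}$$

We use Pinsker's inequality $\mathrm{TV}(P,Q)^2\le\frac12\mathrm{KL}(P\,\|\,Q)$ and the Gaussian bound $\mathrm{TV}(\mathcal N(0,I),\mathcal N(a,I))\le|a|/\sqrt{2\pi}$.

## III. Problem Set up

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k=0,\dots,N-1,$$

with $x_k\in\mathbb R^n$ and independent disturbances $w_k\sim\mathcal N(0,V_k)$. As in [1], $V_k\succ0$. The initial state is square integrable and measurable with respect to a sigma-field $\mathcal F_0$ independent of the disturbances. Let $\mathcal F_k$ be generated by $\mathcal F_0$ and $w_0,\dots,w_{k-1}$.

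The admissible controls form the Hilbert space $\mathcal U$ of square integrable sequences with $u_k$ measurable with respect to $\mathcal F_k$. This includes all causal state history feedback policies of finite energy. Given $\lambda>0$ and a target $\nu$ with finite second moment, we minimize

$$J(u):=\|u\|^2+\lambda W_2^2(\mathrm{law}(x_N),\nu),\qquad J^\star:=\inf_{\mathcal U}J .$$

Let $\mu_d$ be the mean of $\nu$, and let $\nu_0$ be the translate of $\nu$ with mean zero. With $\Phi(N,k):=A_{N-1}\cdots A_k$ and $\Phi(N,N):=I$, define

$$b_k:=\Phi(N,k+1)B_k,\qquad C_k:=\Big(\lambda^{-1}I+\sum_{j=k}^{N-1}b_jb_j^{\mathrm T}\Big)^{-1},$$

$$H_k:=I+b_k^{\mathrm T}C_{k+1}b_k,\qquad D_k:=C_{k+1}b_kH_k^{-1/2}.$$

The Woodbury identity gives

$$D_kD_k^{\mathrm T}=C_{k+1}-C_k,\qquad H_k^{-1}b_k^{\mathrm T}C_{k+1}=b_k^{\mathrm T}C_k. \tag{3}$$

We work with the variables

$$z_k:=\Phi(N,k)x_k-\mu_d,\qquad p_k:=C_kz_k,\qquad v_k:=H_k^{1/2}(u_k+b_k^{\mathrm T}p_k),$$

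and the noise $\xi_k:=C_{k+1}\Phi(N,k+1)w_k$. The vector $p_N=\lambda z_N$ has a positive density, since $V_{N-1}\succ0$. Thus every control has a potential $\varphi$ and an associated $Y=\nabla\varphi(p_N)$ of law $\nu_0$.

**Proposition 1.** *The map $u\mapsto v$ is an affine homeomorphism of $\mathcal U$. For a constant $J_\circ$ independent of $u$,*

$$p_{k+1}=p_k+D_kv_k+\xi_k,\qquad J=J_\circ+\|v\|^2-2\,\mathbb E\langle p_N,Y\rangle. \tag{4}$$

*Proof.* We have $z_{k+1}=z_k+b_ku_k+\Phi(N,k+1)w_k$ and $C_{k+1}(I-b_kb_k^{\mathrm T}C_k)=C_k$. These give the recursion for $p_k$, from which $u$ is recovered causally. Completing the square with (3) gives

$$|u_k|^2+(z_k+b_ku_k)^{\mathrm T}C_{k+1}(z_k+b_ku_k)=z_k^{\mathrm T}C_kz_k+|v_k|^2 .$$

Taking expectations and summing shows that $\|u\|^2+\lambda\|z_N\|^2-\|v\|^2$ is constant. Finally, $\lambda W_2^2=\lambda\|z_N\|^2+\lambda\|Y\|^2-2\mathbb E\langle p_N,Y\rangle$. ∎

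From now on we regard $J$ as a function of $v$. Fix $\sigma>0$ such that

$$\sigma^2B_kH_k^{-1}B_k^{\mathrm T}\preceq V_k\quad\text{for all }k. \tag{5}$$

Such a number always exists. Adding $D_ke$ to $\xi_k$ amounts to shifting the standard normal vector $V_k^{-1/2}w_k$ by $V_k^{-1/2}B_kH_k^{-1/2}e$. By (5), this shift has length at most $|e|/\sigma$.

For a length $\rho>0$, define

$$\alpha(\rho):=\frac{\rho}{\sigma}\max_k|D_k|,\qquad \tau(\rho):=\frac{\rho^2}{\sigma^2}\sum_k|D_k|^2 .$$

Our hypotheses restrict only the one-step quantity $\alpha$. The cumulative quantity $\tau$ may be arbitrarily large. By (3), $\tau(\rho)\le n\lambda\rho^2/\sigma^2$ for every horizon.

**Example 1 (Sampled systems).** Consider $dx=(Ax+Ba)\,dt+G\,dW$ on $[0,T]$, with $(A,G)$ controllable and $\sigma^2BB^{\mathrm T}\preceq GG^{\mathrm T}$. Hold the input at $a=u_k/\sqrt h$ on intervals of length $h=T/N$. Then

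$$B_k=h^{-1/2}\int_0^he^{At}B\,dt,\qquad V_k=\int_0^he^{At}GG^{\mathrm T}e^{A^{\mathrm T}t}dt\succ0 .$$

The Cauchy–Schwarz inequality and $H_k\succeq I$ give (5) with the same $\sigma$. With $\gamma:=\max_{0\le t\le T}|e^{At}B|$ we have $|D_k|\le\lambda\gamma\sqrt h$, so

$$\alpha(\rho)\le\frac{\lambda\rho\gamma}{\sigma}\sqrt h,\qquad \tau(\rho)\le\frac{\lambda\rho^2}{\sigma^2}\min\{n,\lambda\gamma^2T\}.$$

As $h\to0$, $\alpha$ tends to zero and $\tau$ stays bounded.

**Example 2 (Nonconvexity of $J$).** Fix $d,\eta>0$ and take the scalar data

$$A_k=1,\quad \lambda=1+Nd,\quad B_k^2=\frac1{1+kd}-\frac1{1+(k+1)d},\quad V_k=\frac d{(1+(k+1)d)^2},$$

with $B_k>0$. Let $x_0=\pm\eta$ with equal probabilities, and let $\nu$ be uniform on $\{-1,1\}$. Then $C_k=1+kd$, $D_k=\sqrt d$, $\xi_k\sim\mathcal N(0,d)$ and $p_0=x_0$. Condition (5) holds with $\sigma=1$, so $\alpha(1)=\sqrt d$ and $\tau:=\tau(1)=Nd$.

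Call $v$ *odd* if it is an odd function of $(x_0,w_0,\dots,w_{N-1})$. For odd $v$ the law of $p_N$ is symmetric. Hence $Y=\operatorname{sign}p_N$ and $J=J_\circ+\|v\|^2-2\mathbb E|p_N|$. The choice $v_k=\sqrt d\operatorname{sign}x_0$ gives

$$J(v)+J(-v)-2J(0)\le-2\tau+4(\eta+\sqrt\tau).$$

So $J$ is nonconvex for large $\tau$, however small $\alpha$ is.

## IV. First Order Conditions for Optimality

### A. The convex-concave procedure

By the first inequality in (1), $\mathbb E\langle p_N,Y\rangle$ is a convex function of $v$, and freezing $Y$ gives a supporting affine function. The CCP replaces this term of (4) by the affine function and minimizes. Put

$$m_k:=\mathbb E[Y\mid\mathcal F_k],\qquad v_k^+:=D_k^{\mathrm T}m_k,\qquad r(v):=v-v^+ .$$

Equations (1) and (4) give, for all $v'\in\mathcal U$,

$$J(v')\le J(v)-\|r(v)\|^2+\|v'-v^+\|^2. \tag{6}$$

The CCP is therefore the iteration $v^{t+1}=(v^t)^+$. In the original variables, it matches $x_N$ optimally to the target and then tracks the matched point with $u_k=-b_k^{\mathrm T}C_k(z_k-m_k)$.

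We call $v$ *stationary* if $r(v)=0$. By (6), every local minimizer is stationary.

When $x_0$ and $\nu$ are Gaussian and $v$ is affine in $(x_0,w)$, both $Y$ and $v^+$ are affine. The term $2\mathbb E\langle p_N,Y\rangle$ is then the function $J_4$ of [1]. In that case our iteration is the CCP of [2], and stationarity is equivalent to the first order conditions of [1].

### B. The problem with a frozen potential

For $R>0$, write $\theta:=\sqrt{2/\pi}\,\alpha(R)$. If $\theta<1$, let

$$\hat\tau:=\frac{\tau(R)}{(1-\theta)^2},\qquad \kappa:=\frac{(1+\hat\tau)\,e^{1+\hat\tau}}{(1-\theta)^2}. \tag{7}$$

In the next proposition, these constants are computed from the steps $i\le k<j$ only.

**Proposition 2.** *Let $0\le i<j\le N$. Let $g:\mathbb R^n\to\mathbb R$ be convex, with all subgradients in a compact convex set $K$ of diameter at most $2R$. If $j<N$, let $g$ be differentiable. Suppose $\theta<1$. Set $\psi_j:=g$ and, for $i\le k<j$,*

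$$\bar\psi_k(q):=\mathbb E\,\psi_{k+1}(q+\xi_k),\qquad \psi_k(p):=\max_a\Big\{\bar\psi_k(p+D_ka)-\tfrac12|a|^2\Big\}. \tag{8}$$

*Then these $\psi_k$ are convex and $C^1$, with gradients in $K$. The maximizer $\pi_k(p)$ is unique, and*

$$\nabla\psi_k(p)=\nabla\bar\psi_k(p+D_k\pi_k(p)),\qquad \pi_k=D_k^{\mathrm T}\nabla\psi_k. \tag{9}$$

*For any $v\in\mathcal U$, put $e_k:=v_k-\pi_k(p_k)$, $\mathcal E_k:=\sum_{l=k}^{j-1}\|e_l\|^2$ and $\tilde m_k:=\mathbb E[\nabla g(p_j)\mid\mathcal F_k]$. Then*

$$(1-\theta)\mathcal E_i\le\sum_{k=i}^{j-1}\|v_k\|^2-2\mathbb Eg(p_j)+2\mathbb E\psi_i(p_i)\le\mathcal E_i, \tag{10}$$

$$\|\tilde m_k-\nabla\psi_k(p_k)\|\le (R/\sigma)\sqrt{\mathcal E_k}\qquad(i\le k\le j), \tag{11}$$

$$\mathcal E_i\le\kappa\sum_{k=i}^{j-1}\|v_k-D_k^{\mathrm T}\tilde m_k\|^2. \tag{12}$$

*Proof.* *Step 1: the recursion.* Proceed backward in $k$. The function $\bar\psi_k$ is convex and $C^1$, with $\nabla\bar\psi_k(q)=\mathbb E\nabla\psi_{k+1}(q+\xi_k)\in K$. For $k=N-1$ this holds because $\xi_{N-1}$ has a density. Otherwise it holds because $\psi_{k+1}$ is differentiable.

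Let $T_p(a):=D_k^{\mathrm T}\nabla\bar\psi_k(p+D_ka)$. By (2), (5) and the Gaussian total variation bound,

$$|T_p(a)-T_p(a')|\le|D_k|\,\frac{2R\,|a-a'|}{\sigma\sqrt{2\pi}}\le\theta|a-a'| .$$

The maximand in (8) is thus strongly concave, and its maximizer is the unique fixed point of $T_p$. This point lies in the compact set $D_k^{\mathrm T}K$, so Danskin's theorem gives differentiability and (9). As a maximum of convex functions, $\psi_k$ is convex.

*Step 2: proof of (10).* The function $F(a):=|a|^2-2\bar\psi_k(p+D_ka)$ has minimum $-2\psi_k(p)$ at $\pi_k(p)$. Its gradient is $2(a-T_p(a))$, and $F(a)-|a|^2$ is concave. Therefore

$$(1-\theta)|a-\pi_k(p)|^2\le F(a)+2\psi_k(p)\le|a-\pi_k(p)|^2 .$$

Insert $(p,a)=(p_k,v_k)$, use $\mathbb E\bar\psi_k(p_k+D_kv_k)=\mathbb E\psi_{k+1}(p_{k+1})$, and sum over $k$.

*Step 3: proof of (11).* Put $h_l:=V_l^{-1/2}B_lH_l^{-1/2}e_l$, so that $|h_l|\le|e_l|/\sigma$. Define

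$$Z:=\prod_{l=k}^{j-1}\exp\Big(-\langle h_l,V_l^{-1/2}w_l\rangle-\tfrac12|h_l|^2\Big).$$

The $l$th factor has conditional mean one given $\mathcal F_l$. Under the probability with density $Z$, the conditional law of $\xi_l+D_le_l$ given $\mathcal F_l$ is the original law of $\xi_l$. Also,

$$p_{l+1}=p_l+D_l\pi_l(p_l)+(\xi_l+D_le_l).$$

By (9), $\nabla\psi_l(p_l)$ is then a martingale for $k\le l\le j$ under the new probability. Hence

$$\nabla\psi_k(p_k)=\mathbb E[Z\,\nabla g(p_j)\mid\mathcal F_k].$$

So $\tilde m_k$ and $\nabla\psi_k(p_k)$ are averages of the same $K$-valued variable under two conditional laws. The relative entropy of the first law with respect to the second is

$$\mathbb E[-\log Z\mid\mathcal F_k]\le\frac1{2\sigma^2}\sum_{l=k}^{j-1}\mathbb E\big[|e_l|^2\mid\mathcal F_k\big].$$

Apply (2) and Pinsker's inequality conditionally, square, and take expectations. This gives (11).

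*Step 4: proof of (12).* Write $\delta_k:=\tilde m_k-\nabla\psi_k(p_k)$ and $\tilde r_k:=v_k-D_k^{\mathrm T}\tilde m_k$. Since $\mathbb E[\delta_{k+1}\mid\mathcal F_k]=\tilde m_k-\nabla\bar\psi_k(p_k+D_kv_k)$, we have

$$e_k=\tilde r_k+D_k^{\mathrm T}\mathbb E[\delta_{k+1}\mid\mathcal F_k]+T_{p_k}(v_k)-T_{p_k}(\pi_k(p_k)). \tag{13}$$

By Step 1 and (11),

$$(1-\theta)\|e_k\|\le\|\tilde r_k\|+(R/\sigma)|D_k|\sqrt{\mathcal E_{k+1}} .$$

The case $\hat\tau=0$ is immediate. Otherwise use $(x+y)^2\le(1+\hat\tau)x^2+(1+1/\hat\tau)y^2$ to obtain

$$\mathcal E_k\le\Big(1+\frac{(1+1/\hat\tau)R^2|D_k|^2}{\sigma^2(1-\theta)^2}\Big)\mathcal E_{k+1}+\frac{1+\hat\tau}{(1-\theta)^2}\|\tilde r_k\|^2 .$$

The product of the factors in parentheses is at most $e^{1+\hat\tau}$, and $\mathcal E_j=0$. This proves (12). ∎

### C. Sufficiency of the first order conditions

The constant in (12) depends on $g$ only through the diameter of its set of slopes. We can therefore apply it to the potential of an arbitrary control, however irregular that potential is.

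**Theorem 1 (Polyak–Łojasiewicz inequality).** *Let the support of $\nu$ have diameter at most $2R$, and suppose $\theta=\sqrt{2/\pi}\,\alpha(R)<1$. Then, with $\kappa$ as in (7),*

$$J(v)-J^\star\le\kappa\,\|r(v)\|^2\qquad\text{for every }v\in\mathcal U .$$

*Proof.* Let $\varphi$ be the potential of $v$. Apply Proposition 2 with $i=0$, $j=N$ and $g=\varphi$, so that $\tilde m_k=m_k$. Put

$$\underline J:=J_\circ-2\mathbb E\psi_0(p_0)-2\int\varphi^*d\nu_0 .$$

For any $v'$ with trajectory $p'$, (1), (4) and (10) give

$$J(v')\ge\underline J+(1-\theta)\sum_k\|v_k'-\pi_k(p_k')\|^2. \tag{14}$$

Thus $J^\star\ge\underline J$. At $v'=v$ there is equality in (1). Hence (10) and (12) yield $J(v)\le\underline J+\mathcal E_0\le J^\star+\kappa\|r(v)\|^2$. ∎

## V. Convergence Rate

For a CCP sequence, write $\Delta_t:=J(v^t)-J^\star$.

**Theorem 2 (Uniqueness and global linear convergence).** *Under the hypotheses of Theorem 1, there is exactly one stationary control $v^\star$. It is the unique global minimizer, and it is given by a deterministic, memoryless, continuous feedback*

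$$u_k^\star=-b_k^{\mathrm T}C_k\big(z_k-\nabla\psi_k(C_kz_k)\big)$$

*with $\psi_k$ convex. For every $v^0\in\mathcal U$, the CCP satisfies*

$$\Delta_t\le(1-1/\kappa)^t\Delta_0,\qquad \|v^t-v^\star\|^2\le4\kappa\Delta_t. \tag{15}$$

*If each step is computed with an error of norm at most $\varepsilon$, then $\Delta_t\le(1-1/\kappa)^t\Delta_0+\kappa\varepsilon^2$.*

*Proof.* Both bounds on $\Delta_t$ follow from (6) and Theorem 1. For exact steps, $\Delta_t/\kappa\le\|r(v^t)\|^2\le\Delta_t-\Delta_{t+1}$. Consequently

$$\|v^{t+1}-v^t\|=\|r(v^t)\|\le2\sqrt\kappa\,\big(\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\big).$$

The sequence is therefore Cauchy, and its limit $v^\star$ obeys (15). Since $J$ is continuous on $\mathcal U$, $v^\star$ is a minimizer and hence stationary.

Take $v=v^\star$ in the proof of Theorem 1. Then $\underline J=J^\star$, and (14) forces every minimizer to follow the feedback $\pi_k$. This determines the minimizer uniquely. Equations (3) and (9) give the formula for $u^\star$. By Theorem 1, every stationary control is a minimizer. ∎

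In Example 1, every period $h\le\sigma^2/(2\lambda R\gamma)^2$ gives $\theta\le\frac12$ and $\kappa\le4e(1+4\tau)e^{4\tau}$, where $\tau\le\lambda^2R^2\gamma^2T/\sigma^2$. This bound does not involve the number of steps, the dimension or the initial law.

**Theorem 3 (Sharpness).** *Consider Example 2, where $R=1$, $\theta=\sqrt{2d/\pi}$ and $\tau=Nd$.*

*(a) If $\theta>1$, then for every $N\ge1$ and all small $\eta$ there is a stationary control that is not a minimizer.*

*(b) There are absolute constants $d,c>0$, with $\theta\le\frac12$, such that for every large $N$ and a suitable $\eta$,*

$$\sup_{v^0\ne v^\star}\frac{\Delta_t}{\Delta_0}\ge(1-e^{-c\tau})^{2t}\qquad\text{for all }t\ge1 .$$

*Proof.* Let $\xi\sim\mathcal N(0,d)$ and $\Gamma(q):=\mathbb E|q+\xi|$. Then $\Gamma''$ is twice the density of $\xi$, and $d\,\Gamma''(0)=\theta$.

*(a)* We construct odd Borel functions $\mathsf m_k:\mathbb R\to[-1,1]$, starting from $\mathsf m_N=\operatorname{sign}$. Consider the equation

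$$y=\mathbb E\,\mathsf m_{k+1}(p+d\,y+\xi).$$

Its right side is continuous and odd in $(p,y)$, with values in $[-1,1]$. So it has a solution for every $p$. For $p>0$, let $\mathsf m_k(p)$ be the smallest solution, which is lower semicontinuous in $p$. Extend $\mathsf m_k$ as an odd function.

The control $v_k=\sqrt d\,\mathsf m_k(p_k)$ is odd. It makes $\mathsf m_k(p_k)$ a martingale ending at $Y$, so it is stationary.

Since $d\,\Gamma''(0)>1$, some $y_0\in(-1,0)$ satisfies $\Gamma'(d\,y_0)<y_0$. Thus $\Gamma'(p+d\,y_0)<y_0$ for $p$ in an interval $(0,\eta_0)$. The intermediate value theorem gives $\mathsf m_{N-1}<0$ on that interval.

Now reverse the sign of $v_{N-1}$ on the event $0<|p_{N-1}|<\eta_0$, which has positive probability if $\eta<\eta_0$. This preserves $\|v\|$ and oddness. On that event it strictly increases $|p_{N-1}+\sqrt d\,v_{N-1}|$. Hence $\mathbb E|p_N|$ strictly increases and $J$ strictly decreases.

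*(b)* Take $d\le1/4$ and apply Proposition 2 with $g=|\cdot|$. The feedback $\pi_k=\sqrt d\,\psi_k'$ is odd. It is stationary by (9), so it generates $v^\star$. For $k<N$, the implicit function theorem shows that $\psi_k$ is smooth with bounded second derivative.

We first show that the optimal state rarely ends near zero. We have

$$|p|\le\psi_k(p)-(N-k)d/2\le\log(2\cosh p).$$

The lower bound comes from the constant controls $\pm\sqrt d$. The upper bound follows by induction from the Gibbs inequality $\mathbb E\psi(p+\sqrt d\,a+\xi)-a^2/2\le\log\mathbb Ee^{\psi(p+\xi)}$.

By convexity, $\psi_k'(p)\ge1-(\log2)/p\ge\frac12$ for $p\ge2$. Since $\psi_0'(0)=0$, we can choose $\eta\in(0,2)$ with $\psi_0''(\eta)\ge\frac14$.

Let $\omega(p):=\sqrt{1+p^2}$ and $f:=e^{-\omega/25}$. Then

$$\psi_k'f'+\tfrac12f''\le-\frac f{25}\Big(\psi_k'\omega'+\frac{\omega''}2-\frac1{50}\Big)\le-c_1f$$

for an absolute $c_1>0$. Indeed, $\psi_k'\omega'\ge0$ everywhere, $\psi_k'\omega'\ge1/\sqrt5$ for $|p|\ge2$, and $\omega''\ge5^{-3/2}$ for $|p|\le2$.

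The first three derivatives of $f$ are bounded by a constant times $f$, and $f(p+x)\le e^{|x|/25}f(p)$. Taylor's formula therefore gives, uniformly in $p$ and $k$,

$$\mathbb Ef(p+d\,\psi_k'(p)+\xi)\le\big(1-c_1d+O(d^{3/2})\big)f(p).$$

Fix $d$ so small that the factor is at most $e^{-c_1d/2}$. Then $\mathbb Ef(p_N^\star)\le e^{-c_1\tau/2}$. Put $q^\star:=p_N^\star-\xi_{N-1}$. Since $\Gamma''(q)^2\le c_2\,\mathbb Ef(q+\xi)$ for an absolute $c_2$, we obtain

$$\mathbb E\,\Gamma''(q^\star)^2\le c_2e^{-c_1\tau/2}. \tag{16}$$

On odd controls the CCP reads $v_k^+=\sqrt d\,\mathbb E[\Gamma'(q)\mid\mathcal F_k]$, where $q=x_0+\sqrt d\sum_lv_l+\sum_{l<N-1}\xi_l$. Its linearization at $v^\star$ is

$$(\mathcal Ky)_k=d\,\mathbb E\Big[\Gamma''(q^\star)\sum_ly_l\,\Big|\,\mathcal F_k\Big].$$

This operator is self-adjoint and positive semidefinite on the odd subspace of $\mathcal U$.

The feedback $\pi$ satisfies $v_k^\star=\sqrt d\,\mathbb E[\Gamma'(q^\star)\mid\mathcal F_k]$ for every real value of $x_0$. Differentiate this identity in $x_0$, and put $y:=\operatorname{sign}(x_0)\,\partial v^\star/\partial x_0$. Then $y$ is odd, and

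$$(y-\mathcal Ky)_k=\operatorname{sign}(x_0)\sqrt d\;\mathbb E[\Gamma''(q^\star)\mid\mathcal F_k].$$

By (16), $\|y-\mathcal Ky\|^2\le c_2\tau e^{-c_1\tau/2}$. On the other hand, $\|y\|\ge\|y_0\|=\sqrt d\,\psi_0''(\eta)\ge\sqrt d/4$. Hence $\|\mathcal K\|\ge1-e^{-c\tau}$ for large $N$, with $c=c_1/5$.

Finally, start the CCP at $v^\star+\varepsilon y$, where $y\neq0$ is now any bounded odd sequence. For fixed $t$, Taylor expansion in the supremum norm gives $v^t=v^\star+\varepsilon\mathcal K^ty+O(\varepsilon^2)$ and

$$\Delta_t=\varepsilon^2\langle\mathcal K^ty,(I-\mathcal K)\mathcal K^ty\rangle+O(\varepsilon^3).$$

Bounded odd sequences are dense in the odd subspace, so (15) at $t=0$ implies $I-\mathcal K\succeq I/(4\kappa)$. Thus $I-\mathcal K$ defines an equivalent inner product, for which $\mathcal K$ is still self-adjoint. The supremum over $y$ of $\lim_{\varepsilon\to0}\Delta_t/\Delta_0$ is therefore $\|\mathcal K\|^{2t}$. ∎

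For $\theta\le\frac12$ and large $\tau$, the worst-case linear rate is thus $1-e^{-\Theta(\tau)}$.

## VI. Targets with Unbounded Support

### A. Gaussian covariance steering

We now return to the problem of [1]. The potentials are quadratic, so (2) is unavailable. We replace it by a variance bound: the noise passed through the value gradients cannot greatly exceed the spread of the target.

**Theorem 4.** *Let $x_0$ be Gaussian, $\nu=\mathcal N(\mu_d,S_d)$ and $s^2:=\operatorname{trace}S_d$. Suppose $\alpha(s)\le\frac14$, and put $\kappa_s:=4e^{16\sqrt{\tau(s)}}$. Then every affine control satisfies*

$$\min\{J(v)-J^\star,\ \sigma^2/4\}\le\kappa_s\|r(v)\|^2. \tag{17}$$

*There is exactly one affine stationary control, and it minimizes $J$ over $\mathcal U$. The CCP converges to it from every affine initial control. For $0<\varepsilon\le\sigma^2/4$, we have $\Delta_t\le\varepsilon$ once*

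$$t\ge2+\kappa_s\Big(\frac{4\Delta_0}{\sigma^2}+\log\frac{\sigma^2}{4\varepsilon}\Big).$$

*Proof.* Write $r=r(v)$ and $\tau=\tau(s)$. To prove (17), we may assume $\kappa_s\|r\|^2\le\sigma^2/4$. The potential $\varphi$ is a convex quadratic function. Run (8) from $\psi_N=\varphi$, with the notation of Proposition 2. We show by backward induction that $\psi_k$ is a finite convex quadratic, with Hessian $M_k$ say, and that $\mathcal E_k\le\kappa_s\|r\|^2$.

Assume this for the indices above $k$. For $l\ge k$ put $a_l:=|M_{l+1}D_l|$, and define

$$\bar a:=\Big(\sum_{l\ge k}a_l^2\Big)^{1/2},\qquad U_l:=\sum_{l'\ge l}a_{l'}\|e_{l'}\|\quad(l>k).$$

The gradients are affine, so $\nabla\bar\psi_l=\nabla\psi_{l+1}$. Telescoping with (9) gives

$$Y-\nabla\bar\psi_k(p_k+D_kv_k)=\sum_{l\ge k}M_{l+1}\xi_l+\sum_{l>k}M_{l+1}D_le_l. \tag{18}$$

By (5), $\operatorname{Cov}\xi_l\succeq\sigma^2D_lD_l^{\mathrm T}$, so the first sum has norm at least $\sigma\bar a$. Subtract from (18) its conditional expectation given $\mathcal F_k$. This yields

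$$\sigma\bar a\le s+U_{k+1}\le s+\bar a\sqrt{\mathcal E_{k+1}}\le s+\sigma\bar a/2 .$$

Hence $\bar a\le2s/\sigma$ and $|D_k^{\mathrm T}M_{k+1}D_k|\le2\alpha(s)\le\frac12$. So $T_p$ is a $\frac12$-contraction, $\psi_k$ is a finite convex quadratic, and (9) holds at step $k$.

Taking the conditional expectation of (18) gives $\|\mathbb E[\delta_{k+1}\mid\mathcal F_k]\|\le U_{k+1}$. Then (13) gives the following at $l=k$, and the earlier induction steps gave it for $l>k$:

$$\|e_l\|\le2\|r_l\|+2|D_l|U_{l+1}.$$

It follows that $U_l\le(1+2a_l|D_l|)U_{l+1}+2a_l\|r_l\|$. By Cauchy–Schwarz, $\sum_la_l|D_l|\le2\sqrt\tau$, so $U_l\le(4s/\sigma)e^{4\sqrt\tau}\|r\|$. Therefore

$$\sqrt{\mathcal E_k}\le2\big(1+4\sqrt\tau\,e^{4\sqrt\tau}\big)\|r\|\le2e^{8\sqrt\tau}\|r\| .$$

This completes the induction.

Step 2 of Proposition 2 now gives (10) with $\theta=\frac12$, and the proof of Theorem 1 gives (14) and (17). By (6), each CCP step lowers $\Delta_t$ by at least $\min\{\Delta_t,\sigma^2/4\}/\kappa_s$, which proves the iteration bound. The affine controls form a closed subspace, so convergence and uniqueness follow as in Theorem 2. ∎

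The hypothesis involves only the problem data. It allows $S_d$ to be arbitrarily large compared with the uncontrolled terminal covariance, provided the sampling is fine enough.

### B. Sub-Gaussian targets

For nonlinear controls and an unbounded target, the recursion (8) need not stay finite. We truncate the slopes at a level that decreases backward in time, in the spirit of Osgood's uniqueness argument. The numerical constants are not optimized.

**Theorem 5.** *Suppose $\int e^{|y|^2/s^2}d\nu_0\le2$, and put $\beta:=2^{1+512\tau(s)}$. Let $0<\varepsilon\le e^{-12}$ satisfy $64\beta\,\alpha(s)^2\log(1/\varepsilon)\le1$. Then every $v\in\mathcal U$ with $\|r(v)\|\le\sigma\varepsilon^\beta$ obeys*

$$J(v)-J^\star\le\varepsilon\,(\sigma^2+\lambda s^2+J^\star). \tag{19}$$

*From any $v^0\in\mathcal U$, the CCP iterates satisfy (19) for all $t\ge J(v^0)\sigma^{-2}\varepsilon^{-2\beta}$.*

*Proof.* The hypothesis gives $\alpha(s)^2\le1/512$. A greedy choice then splits the horizon at times $0=k_0<\dots<k_L=N$ so that $L\le1+512\tau(s)$ and each block has $\sum|D_k|^2\le\sigma^2/(256s^2)$. Put

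$$\Lambda_\ell:=2^\ell\log(1/\varepsilon),\qquad R_\ell:=4s\sqrt{\Lambda_\ell}.$$

Then $\|r(v)\|\le\sigma e^{-\Lambda_\ell}$ and $\alpha(R_\ell)\le\frac12$ for $\ell\le L$. On the block $k_{\ell-1}\le k<k_\ell$ with radius $R_\ell$, (7) gives $\hat\tau\le\Lambda_\ell/4$ and $\sqrt\kappa\le4e^{\Lambda_\ell/4}$.

*Upper bound on $J(v)$.* The potential $\varphi$ of $v$ is bounded below, because $\varphi^*(0)\le\mathbb E\varphi^*(Y)<\infty$ by Jensen's inequality. Set $f_L:=\varphi$. Given $f_\ell$, let $g_\ell:=f_\ell^{[R_\ell]}$ be its Lipschitz envelope from Lemma 1. Let $f_{\ell-1}$ be the function $\psi_{k_{\ell-1}}$ obtained by applying Proposition 2 to $g_\ell$ on block $\ell$. It is again bounded below.

We claim that

$$\|m_{k_\ell}-\nabla f_\ell(p_{k_\ell})\|\le s\,e^{-\Lambda_\ell}. \tag{20}$$

For $\ell=L$ the left side is zero. Assume (20) for some $\ell\ge1$, and write $\Lambda=\Lambda_\ell\ge24$. Lemmas 1 and 2(a) give

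$$\|m_{k_\ell}-\nabla g_\ell(p_{k_\ell})\|\le3se^{-\Lambda}+6se^{-\Lambda}.$$

Hence $\|m_k-\tilde m_k\|\le9se^{-\Lambda}$ on the block. The residuals $v_k-D_k^{\mathrm T}\tilde m_k$ therefore have total norm at most $(1+\frac9{16})\sigma e^{-\Lambda}$. By (12), the block error $\mathcal E^{(\ell)}:=\sum_{k_{\ell-1}\le k<k_\ell}\|e_k\|^2$ satisfies $\sqrt{\mathcal E^{(\ell)}}\le8\sigma e^{-3\Lambda/4}$. By (11),

$$\|m_{k_{\ell-1}}-\nabla f_{\ell-1}(p_{k_{\ell-1}})\|\le9se^{-\Lambda}+32s\sqrt\Lambda\,e^{-3\Lambda/4}\le se^{-\Lambda/2}.$$

This proves (20). It also gives $\sum_\ell\mathcal E^{(\ell)}\le65\sigma^2\varepsilon^3\le\varepsilon\sigma^2$. Sum the upper bounds in (10) over the blocks, using $g_\ell\le f_\ell$. We obtain

$$J(v)\le\underline J+\varepsilon\sigma^2,\qquad \underline J:=J_\circ-2\mathbb Ef_0(p_0)-2\int\varphi^*d\nu_0. \tag{21}$$

*Lower bound on competitors.* Run (8) over the whole horizon from $\varphi^{[R_1]}$. The resulting functions are $R_1$-Lipschitz. The recursion is monotone, and each envelope is the largest minorant with its Lipschitz constant. By backward induction, these functions lie below $g_\ell$ at time $k_\ell$, and below $f_0$ at time zero. So (10) gives, for every $v'$,

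$$\|v'\|^2-2\mathbb E\varphi^{[R_1]}(p_N')\ge-2\mathbb Ef_0(p_0).$$

Let $Y'$ be associated with $v'$. Let $Y''$ be its truncation at level $R_1$ from Lemma 2(b), so that $\|Y'-Y''\|\le8s\varepsilon^8$. The function $p\mapsto\langle p,Y''\rangle-\varphi^*(Y'')$ is an $R_1$-Lipschitz minorant of $\varphi$. Therefore

$$\mathbb E\langle p_N',Y''\rangle\le\mathbb E\varphi^{[R_1]}(p_N')+\int\varphi^*d\nu_0 .$$

Also $\|p_N'\|\le\lambda s+\sqrt{\lambda J(v')}$. With (4), these bounds give

$$J(v')\ge\underline J-16s\varepsilon^8\|p_N'\|\ge\underline J-\varepsilon\big(\lambda s^2+J(v')\big).$$

Combine this with (21) and take the infimum over $v'$ to get (19).

Finally, (6) shows that $J(v^t)$ is nonincreasing and that $\sum_t\|r(v^t)\|^2\le J(v^0)$. This gives the last assertion. ∎

In Example 1 with small $h$, one can take $\varepsilon=e^{-c/h}$, where $c>0$ does not depend on $h$. Every stationary control is then globally optimal up to an exponentially small error.

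## VII. Conclusions

Wasserstein steering remains nonconvex under fine sampling. For compactly supported targets, and for Gaussian data with affine policies, its first order conditions nevertheless identify the global minimizer once each step carries enough noise relative to the control authority. The CCP then finds that minimizer from any starting point, at an explicit rate. For compact targets, the threshold and the order of the exponent cannot be improved.

Two limits remain. For nonlinear policies and unbounded targets we prove near optimality, and exact uniqueness at a fixed sampling period is open. Our rates also count CCP steps, each of which requires one transport map and $N$ conditional expectations. Theorem 2 controls the effect of errors in these operations, but we have not bounded the cost of computing them from samples.

## Appendix

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and bounded below. Then*

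$$f^{[R]}(p):=\min_q\{f(q)+R|p-q|\}$$

*is convex and bounded below, and it is the largest $R$-Lipschitz minorant of $f$. It is differentiable if $f$ is. At any $p$ where both functions are differentiable, and for any $m\in\mathbb R^n$,*

$$|m-\nabla f^{[R]}(p)|\le3|m-\nabla f(p)|+3|m|\,\mathbf 1\{|m|>R/2\}.$$

*Proof.* The minimum is attained by coercivity, and the first assertions follow from the formula. If $q$ attains it and $y\in\partial f^{[R]}(p)$, then

$$f(q+x)-f(q)\ge f^{[R]}(p+x)-f^{[R]}(p)\ge\langle y,x\rangle .$$

So $\partial f^{[R]}(p)\subset\partial f(q)$, which gives differentiability.

If $|\nabla f(p)|\le R$, the tangent plane of $f$ at $p$ is an $R$-Lipschitz minorant, and the two gradients agree. If $|m|>R/2$, the left side is at most $|m|+R\le3|m|$. In the remaining case it is at most $3R/2\le3|m-\nabla f(p)|$. ∎

**Lemma 2.** *Let $\mathbb EY=0$ and $\mathbb Ee^{|Y|^2/s^2}\le2$. For $a>0$, put $\zeta:=2e^{-a^2/(4s^2)}$.*

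*(a) Every conditional expectation $m$ of $Y$ satisfies $\|m\|\le s$ and $\|m\,\mathbf 1\{|m|>a\}\|\le\zeta s$.*

*(b) If $a\ge2s$, there is $\hat Y$ with $|\hat Y|\le a$ and $\|Y-\hat Y\|\le4\zeta s$ such that $\mathbb EF(\hat Y)\le\mathbb EF(Y)$ for every proper lower semicontinuous convex $F$.*

*Proof.* (a) Jensen's inequality gives $\mathbb Ee^{|m|^2/s^2}\le2$ and $\|m\|\le s$. On the event $|m|>a$,

$$|m|^2\le s^2e^{|m|^2/(2s^2)}\le s^2e^{-a^2/(2s^2)}e^{|m|^2/s^2}.$$

Taking expectations proves the claim.

(b) Here $\zeta<1$. Define

$$\chi:=(1-\zeta)\mathbf 1\{|Y|\le a\},\qquad y_0:=\frac{\mathbb E[(1-\chi)Y]}{\mathbb E[1-\chi]},\qquad \hat Y:=\chi Y+(1-\chi)y_0 .$$

Since $\mathbb EY=0$, the numerator of $y_0$ equals $(1-\zeta)\mathbb E[Y\mathbf 1\{|Y|>a\}]$, which has length at most $\zeta s$. The denominator is at least $\zeta$. Thus $|y_0|\le s$ and $|\hat Y|\le a$.

The difference $Y-\hat Y=(1-\chi)(Y-y_0)$ has norm at most $2\zeta s$ on each of the events $|Y|\le a$ and $|Y|>a$. Convexity and Jensen's inequality give

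$$\mathbb EF(\hat Y)\le\mathbb E[\chi F(Y)]+\mathbb E[1-\chi]\,F(y_0)\le\mathbb EF(Y).$$

∎

## References

[1] I. M. Balci, A. Halder and E. Bakolas, "On the convexity of discrete time covariance steering in stochastic linear systems with Wasserstein terminal cost," *Proc. IEEE CDC*, 2021. arXiv:2103.13579.

[2] I. M. Balci and E. Bakolas, "Covariance steering of discrete-time stochastic linear systems based on Wasserstein distance terminal cost," *IEEE Control Systems Letters*, 2021. arXiv:2009.14252.

[3] A. L. Yuille and A. Rangarajan, "The concave-convex procedure," *Neural Computation*, vol. 15, 2003.

[4] A. Halder and E. D. B. Wendel, "Finite horizon linear quadratic Gaussian density regulator with Wasserstein terminal cost," *Proc. ACC*, 2016.

[5] I. M. Balci and E. Bakolas, "Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost," arXiv:2205.10740.

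[6] F. Liu, G. Rapakoulias and P. Tsiotras, "Optimal covariance steering for discrete-time linear stochastic systems," arXiv:2211.00618.

[7] G. Rapakoulias, F. Liu and P. Tsiotras, "Schrödinger bridges and density steering problems for Gaussian mixtures models in discrete-time," arXiv:2604.01144.

[8] J. Garg, X. Zhang and Q. Zhou, "Soft-constrained Schrödinger bridge: a stochastic control approach," arXiv:2403.01717.

[9] J. Ma, Y. Tan and R. Xu, "Schrödinger bridge for generative AI: soft-constrained formulation and convergence analysis," arXiv:2510.11829.

[10] G. A. Bondar, A. Eldesoukey, Y. Chen and A. Halder, "Nonlinear non-Gaussian density steering with input and noise channel mismatch: Sinkhorn with memory for solving the control-affine Schrödinger bridge problem," arXiv:2604.23370.

[11] D. Sethi and D. Šiška, "The modified MSA, a gradient flow and convergence," arXiv:2212.05784.

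[12] C. Reisinger, W. Stockinger and Y. Zhang, "Linear convergence of a policy gradient method for some finite horizon continuous time control problems," arXiv:2203.11758.

[13] M. Zhou and J. Lu, "A policy gradient framework for stochastic optimal control problems with global convergence guarantee," arXiv:2302.05816.

[14] J. Ma, P. Protter and J. Yong, "Solving forward-backward stochastic differential equations explicitly: a four step scheme," *Probab. Theory Related Fields*, vol. 98, 1994.

[15] F. Delarue, "On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case," *Stochastic Process. Appl.*, vol. 99, 2002.

[16] D. Lacker, "On a strong form of propagation of chaos for McKean–Vlasov equations," *Electron. Commun. Probab.*, vol. 23, 2018.

[17] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, 1991.
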